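# Sparse and Smooth Signal Estimation: Limits of Decomposable Convexifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atamtürk, Gómez and Han convexify $\ell_0$-regularized signal smoothing one edge at a time, and handle long time series by dualizing one equation per border. We determine how accurate any relaxation with such a decomposable structure can be. For time series, every convex extended formulation of treewidth $w$ has worst-case relative gap $\Omega(1/w^2)$, whatever its size and the type of its constraints. The same bound holds for Lagrangian decompositions with $w$ multipliers per border, even if the subproblems are solved exactly. Conversely, on every graph we construct a conic quadratic relaxation with $O(w)$ shared variables per vertex and relative gap $O(1/w^2)$, uniformly in the data and in both regularization parameters. Its coefficients use the solution of one linear system in the data, which the lower bound also permits. Without this dependence we lose a factor $\log w$.

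**Keywords** Mixed-integer quadratic optimization, extended formulations, treewidth, Lagrangian decomposition, optimal transport.

## 1. Introduction

Let $y\in\mathbb R^n_+$ be noisy observations at the vertices of a connected graph with edge set $A$. For $\lambda,\mu>0$, a sparse and smooth estimator is obtained by solving

$$
\zeta^*(y)=\min_{(z,x)\in\mathcal X}\ \|y-x\|_2^2+\lambda\sum_{\{i,j\}\in A}(x_i-x_j)^2+\mu\sum_i z_i, \tag{1}
$$

where $\mathcal X=\{(z,x)\in\{0,1\}^n\times\mathbb R_+^n: x_i(1-z_i)=0\ \forall i\}$. For a time series, the graph is a path.

Atamtürk, Gómez and Han [1] propose a relaxation of (1), called `decomp`, in which the constraints of adjacent edges share three variables, representing $z_i$, $x_i$ and $x_i^2$. For very long series, they cut the path into blocks and use one Lagrange multiplier per border. Both methods scale because their parts share few variables. In their experiments, `decomp` has average gaps below 1%.

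One could strengthen either method by sharing other functions of the solution, by convexifying longer windows, or by switching to an unrelated extended formulation. We ask how small the gap can become while the number of shared variables stays bounded. We measure this number by the *width* of the formulation, that is, the treewidth of its constraint graph. Width also governs the cost of sparse linear algebra: a Cholesky factorization of width $w$ takes $O(w^2)$ operations per variable.

### Contributions and outline

We show that the optimal worst-case gap for time series is $\Theta(w^{-2})$.

*Lower bound.* Every convex formulation of width $w$ on a sufficiently long path has relative gap at least $w^{-2}e^{-O(1+w/\sqrt\lambda)}$ (Theorem 1). The formulation may have any size, and its constraints need not follow the order of the path. In particular, for each fixed $\lambda>0$, exact formulations need width $\Omega(n)$, although the problem is solvable in $O(n^2)$ time [14].

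*Matching construction.* On every graph, $O(\varepsilon^{-1/2})$ shared variables per vertex and $O(\varepsilon^{-3})$ quadratic cones per edge give relative gap $\varepsilon$ (Theorem 2 and Proposition 4). The constants do not depend on the graph, $y$, $\lambda$ or $\mu$.

To our knowledge, Theorem 1 is the first lower bound for (1) that applies to all formulations of a given width. The earlier approximate formulations of linear size that we know of rely on a bounded condition number, or give additive guarantees.

Section 2 reviews earlier work and defines the model. Section 3 proves the lower bound, Section 4 gives the constructions, and Section 5 concludes.

### Notation

Define the symmetric matrix $Q$ by $x'Qx=\|x\|_2^2+\lambda\sum_{\{i,j\}\in A}(x_i-x_j)^2$. The *gap* of a lower bound $\zeta$ is $(\zeta^*-\zeta)/\zeta^*$. Note that $\zeta^*(y)\le\|y\|_2^2$. We write $a_+=\max\{a,0\}$, and $\delta_a$ for the unit mass at $a$. Constants hidden in $O(\cdot)$ and $\asymp$ are absolute.

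## 2. Background

### 2.1. Convex formulations with indicators

For paths, Liu et al. [14] and Gómez, Han and Lozano [11] give exact formulations with $O(n^2)$ variables. For general graphs, Liu et al. [13] give an exact relaxation of (1) with a dense semidefinite constraint and exponentially many inequalities.

Decision diagrams yield approximate formulations of linear size for banded matrices [11], and for graphs with polynomial growth and bounded boundaries [5]. They exploit a decay rate governed by the condition number of $Q$, which deteriorates as $\lambda$ grows. Fattahi and Gómez [9] give compact inner approximations for well-conditioned banded matrices that are exact with high probability for random data. Faenza, Muñoz and Pokutta [8] study the limits of treewidth-based formulations for general 0/1 sets.

### 2.2. Dual decomposition and moments

The pairwise terms of (1) are submodular. A pairwise relaxation is therefore exact if adjacent edges share the entire distribution of each variable; see Bach [2].

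Fix and Agarwal [10] propose sharing finitely many generalized moments instead. Bauermeister et al. [3] prove additive convergence rates for piecewise polynomial moments and metric pairwise terms. Korda, Magron and Ríos-Zertuche [12] use Jackson kernels to obtain rates for sparse polynomial optimization. Cifuentes, Dey and Xu [7] close the Lagrangian gap for binary coupling variables by dualizing monomials.

Section 4 borrows the monotone coupling of [2], the moment relaxations of [3, 10], and the classical idea of smoothing with a polynomial kernel. Section 3 uses the familiar device of two distributions with matching moments.

### 2.3. The width of a formulation

Fix the graph, $\lambda$ and $\mu$. A *formulation* consists of:

- a finite vector $v$ of variables that includes $x$;
- a linear function $\ell(v)$;
- a graph $H$ on the variables;
- for each $y\ge0$, any family of convex constraints, each involving only the variables of a clique of $H$.

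Its *width* is the treewidth of $H$, and its bound is

$$\zeta(y)=\inf\{\|y\|_2^2-2y'x+\ell(v):\ v\text{ feasible}\}.$$

We require validity. Each $(z,x)\in\mathcal X$ with $\|x\|_\infty\le\|y\|_\infty$ must have a feasible *lift* $v(z,x;y)$ with the same $x$ and with $\ell(v)\le x'Qx+\mu\sum_i z_i$.

A formulation is *oblivious* if its lifts do not depend on $y$. Every extended formulation of a convex set containing the mixed-integer epigraph of $x'Qx$ is oblivious, with or without big-$M$ constraints.

A formulation is *semi-oblivious* if the variables occurring in $\ell$ have lifts independent of $y$, and the lift of each other variable depends on $y$ through at most two fixed linear functionals. The functionals may differ between variables. This permits, for example, arbitrary functions of $x_i/(Q^{-1}y)_i$. Some restriction is necessary: with unrestricted lifts, the value functions of dynamic programming give an exact formulation of constant width on a path.

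**Example 1.** Each constraint in the extended formulation of `decomp` [1, Section 4.1] involves at most the variables $z_i,z_j,x_i,x_j,\Gamma_{ii},\Gamma_{jj},\Gamma_{ij}$ of one edge. The lift is $\Gamma_{ij}=x_ix_j$. On a path, this formulation is oblivious and has width at most six.

### 2.4. Three standard facts

**Comparison.** Principal submatrices of the M-matrix $Q$ have nonnegative inverses. Hence, if $Qf\ge0$ on a vertex set $S$ and $f\ge0$ on the outer neighbors of $S$, then $f\ge0$ on $S$.

Let $x(S)$ minimize $x'Qx-2y'x$ among vectors supported in $S$. It follows that $0\le x(S)\le\|y\|_\infty$ and that $x(S)$ is nondecreasing in $S$.

**Separators** [15]. Let $H$ have treewidth at most $w$, and let $W$ be a set of its vertices. Then the vertices of $H$ are covered by two sets $V_1,V_2$ such that $|V_1\cap V_2|\le w+1$, every clique lies in one of them, and each contains at least $|W|/3$ elements of $W$.

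**Transport on the line** [16]. Let $W_2(\nu,\nu')^2$ be the minimum of $\mathbb E(X-X')^2$ over $X\sim\nu$ and $X'\sim\nu'$. Then $W_2$ is a metric and $W_2^2$ is jointly convex. The minimum is attained by applying both quantile functions to one uniform random variable.

## 3. A lower bound for time series

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\lambda,\mu>0$ and $w\ge1$, and let the graph be a path with $n\ge C(w+\sqrt\lambda)$ vertices. For every semi-oblivious formulation of width at most $w$, there is a nonzero $y\in\mathbb R_+^n$ such that*

$$\zeta^*(y)-\zeta(y)\ \ge\ \frac{e^{-C(1+w/\sqrt\lambda)}}{w^2}\,\|y\|_2^2. \tag{2}$$

We construct a symmetric spike for which many different radii of the support are optimal. A small separator cannot distinguish two suitable mixtures of these radii, so the relaxation can use one mixture on each side. An antisymmetric perturbation of the data rewards this inconsistency to first order, while the true optimum changes only to second order.

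Scaling $x$ and $y$ by $\sqrt\mu$, we assume $\mu=1$. Let $K$ be a positive integer, which will bound the size of the separator. Define $\omega>0$ by

$$2\sinh(\omega/2)=1/\sqrt\lambda.$$

Let $q$ be the least positive integer with $144Kq\,\omega\ge5$, and put

$$m=144Kq,\qquad E=e^{m\omega},\qquad \beta=E^{-9}.$$

Since $m\omega\le 2m\sinh(\omega/2)\le2\sinh(m\omega/2)$, we have

$$e^5\le E\le e^{5+144K\omega},\qquad 5\le m/\sqrt\lambda\le\sqrt E. \tag{3}$$

Number the vertices by consecutive integers, and suppose that they include $[-6m,6m]$.

### 3.1. A signal with many optimal estimators

Let $c_k=\cosh(k\omega)$ and $\kappa_k=\lambda c_kc_{k+1}$. We use the identities

$$\lambda(c_{k-1}+c_{k+1})=(1+2\lambda)c_k,\qquad \sqrt\lambda\sinh\omega=\cosh(\omega/2),$$

$$\frac1{\kappa_k}=\frac{\tanh((k+1)\omega)-\tanh(k\omega)}{\lambda\sinh\omega}. \tag{4}$$

In particular, $\sum_{k\ge0}1/\kappa_k\le1/\sqrt\lambda$.

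Suppose that $x$ vanishes at both endpoints of the path, and extend it by zero. For $k\ge0$ define

$$\Delta_k^\pm=\frac{x_{\pm k}}{c_k}-\frac{x_{\pm(k+1)}}{c_{k+1}},\qquad\text{so that}\qquad x_{\pm i}=c_i\sum_{k\ge i}\Delta_k^\pm .$$

For an even vector $\bar y$ and an odd vector $\eta$, let

$$b_k=\frac{\bar y_0}2+\sum_{i=1}^kc_i\bar y_i,\qquad g_k=\sum_{i=1}^kc_i\eta_i.$$

Comparing coefficients gives

$$
\begin{aligned}
x'Qx&=\sum_{k\ge0}\kappa_k\big((\Delta_k^+)^2+(\Delta_k^-)^2\big),\\
(\bar y+\eta)'x&=\sum_{k\ge0}\big((b_k+g_k)\Delta_k^++(b_k-g_k)\Delta_k^-\big).
\end{aligned}\tag{5}
$$

The first identity is the classical ground-state representation. It is also a pairwise decomposition of the kind used in [1].

We choose the signal

$$
\bar y_{\pm k}=\begin{cases}
Y&\text{if }0\le k\le m,\\
(\sqrt{\kappa_k}-\sqrt{\kappa_{k-1}})/c_k&\text{if }2m<k\le4m,\\
0&\text{otherwise,}
\end{cases}
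\qquad Y=\frac{\sqrt{c_{2m}c_{2m+1}}}{\sinh((m+\frac12)\omega)}.
$$

Then $E\le Y\le2E$ and $b_m=Y\sqrt\lambda\sinh((m+\frac12)\omega)=\sqrt{\kappa_{2m}}$. Since $\kappa_k$ is increasing,

$$b_k^2\ge\kappa_k\ \ (m\le k\le2m),\qquad b_k^2=\kappa_k\ \ (2m\le k\le4m),\qquad b_k^2\le\kappa_k\ \ (k\ge4m).$$

Consequently, the quantity

$$F_r=2\sum_{k=0}^r\Big(1-\frac{b_k^2}{\kappa_k}\Big)-1$$

attains its minimum over $r\ge m$ at every $r\in[2m,4m]$. Call this minimum $F^*$.

Put $d_k=b_k/\kappa_k>0$. For $r\le 4m$, let $x^r$ be the even vector with $\Delta_k^\pm=d_k$ for $k\le r$ and $\Delta_k^\pm=0$ for $k>r$. By (5), $x^r=x([-r,r])$ for the data $\bar y$. Hence $0\le x^r\le Y$, and the objective value of $x^r$ is $\|\bar y\|_2^2+F_r$.

We also need

$$\tfrac12\le\bar y_k\le1-\beta\qquad(2m<k\le4m). \tag{6}$$

Let $\xi=\sinh^2\omega/c_k^2\le1$. From $c_{k-1}c_{k+1}=c_k^2(1+\xi)$ we obtain

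$$1-\bar y_k^2=2\lambda\big(\sqrt{1+\xi}-1\big)\in\big[\tfrac23\lambda\xi,\ \lambda\xi\big].$$

Since $\lambda\xi=\cosh^2(\omega/2)/c_k^2\in[E^{-8},4E^{-3}]$, inequality (6) follows.

### 3.2. Stability of the optimal value

**Proposition 1.** *Let $\eta$ be odd and supported on $2m<|i|\le4m$. Suppose that $\|\eta\|_\infty\le\beta$ and $|g_k|\le\tau$ for all $k$. Then $y=\bar y+\eta$ is nonnegative, $\|y\|_\infty=Y$, and*

$$\zeta^*(y)\ge\|y\|_2^2+F^*-8\tau^2/\sqrt\lambda.$$

*Proof.* By (6), $0\le y_i\le1$ outside $[-m,m]$, which gives the first two claims. Take an optimal solution whose set $S=\{i:z_i=1\}$ has minimum cardinality. Then $x=x(S)$.

*Step 1: $S$ contains $[-m,m]$.* By (4),

$$x^{2m}_m=c_mb_m\sum_{k=m}^{2m}\frac1{\kappa_k}
=\sqrt{\frac{c_{2m}}{c_{2m+1}}}\;\frac{\sinh((m+1)\omega)}{\cosh(\omega/2)}
\ge e^{-\omega}\sinh((m+1)\omega)\ge \frac E3.$$

As $Y\ge E/3$, comparison with a constant vector gives $x^{2m}\ge E/3$ on $[-m,m]$.

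Suppose that $j\in[-m,m]\setminus S$, and let $f=x(S\cup[-2m,2m])-x$. By monotonicity, $f_j\ge x_j^{2m}\ge E/3$. For each $i\in[j+1,j+m]$ we have $f_j^2\le2f_i^2+2m\sum_k(f_{k+1}-f_k)^2$. Averaging over $i$ and using (3) yields $f_j^2\le(2E/m)f'Qf$.

Enlarging $S$ in this way lowers the quadratic part of the objective by $f'Qf\ge mE/18>8m$. It raises the penalty by at most $4m+1$, a contradiction.

*Step 2: $S$ is an interval.* Deleting a component of $S$ disjoint from $[-m,m]$ changes the objective by at most $\sum(y_i^2-1)\le0$, the sum being over that component. By minimality, there is no such component.

*Step 3: $S$ contains neither endpoint of the path.* Suppose that it contains the right endpoint $R\ge6m$; the other case is the same. The vector

$$\psi_i=1+Y\,\frac{\cosh((R+\frac12-i)\omega)}{\cosh((R+\frac12-m)\omega)}$$

satisfies $(Q\psi)_i=1\ge y_i$ for $m<i\le R$, and $\psi_m\ge x_m$. By comparison, $x_{4m}\le1+2YE^{-3}\le2$.

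Replace $x_i$ by $\min\{x_i,\,2(5m-i)_+/m\}$ for all $i\ge4m$. The fitness term does not increase, because $y_i=0$ for $i>4m$. The smoothness term increases by at most $4\lambda/m<m$. More than $m$ indicators can now be switched off, a contradiction.

*Step 4: the value.* We now know that $S=[-l,r]$ with $l,r\ge m$, and that (5) applies. By reflection, assume $l\le r$.

Let $\gamma$ be the average of $g_k$ over $l<k\le r$ with weights $d_k$, and let $\gamma=0$ if $l=r$. Put $h_k=g_k-\gamma$, so that $|h_k|\le2\tau$. Since $\sum_k\Delta_k^+=\sum_k\Delta_k^-=x_0$, identity (5) remains true with $h_k$ in place of $g_k$. Minimizing over each $\Delta_k^\pm$ separately gives

$$
\begin{aligned}
\zeta^*(y)-\|y\|_2^2
&\ge\sum_{k=0}^r\Big(1-\frac{(b_k+h_k)^2}{\kappa_k}\Big)+\sum_{k=0}^l\Big(1-\frac{(b_k-h_k)^2}{\kappa_k}\Big)-1\\
&\ge\frac{F_l+F_r}2-2\sum_{l<k\le r}d_kh_k-8\tau^2\sum_{k\ge0}\frac1{\kappa_k}.
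\end{aligned}
$$

The middle sum vanishes by the choice of $\gamma$, and $F_l,F_r\ge F^*$. ∎

### 3.3. Formulations with a small separator

**Proposition 2.** *Suppose that the variables of a semi-oblivious formulation are covered by sets $V_1,V_2$ with $|V_1\cap V_2|\le K$, and that each constraint involves only $V_1$ or only $V_2$. Suppose also that there is a set $D$ of $m/12$ integers in $(2m,4m]$ with $x_k\in V_1$ and $x_{-k}\in V_2$ for all $k\in D$. Then, for some nonzero $y\ge0$,*

$$\zeta^*(y)-\zeta(y)\ge E^{-19}K^{-2}\|y\|_2^2.$$

*Proof.* Split $D$, in increasing order, into groups $D_1,\dots,D_{6K}$ of $2q$ elements each. Let $\eta^j$ be the odd vector supported on $\pm D_j$ with $\eta_k^j=\beta/c_k$ on the first $q$ elements of $D_j$, and $\eta_k^j=-\beta/c_k$ on the last $q$.

Put $r_j^-=\min D_j-1$ and $r_j^+=\max D_j$. Both lie in $[2m,4m]$. The partial sums $g_k^j=\sum_{i=1}^kc_i\eta_i^j$ vanish outside $(r_j^-,r_j^+]$, and these intervals are disjoint. Moreover,

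$$0\le g_k^j\le\beta q,\qquad \sum_kg_k^j\ge\beta q^2. \tag{7}$$

Let $v^{j,\pm}$ be the lift, for the data $\bar y$, of $x^{r_j^\pm}$ together with the indicator of its support. Consider the polytope of vectors $\theta\in[-1,1]^{6K}$ such that:

1. $\sum_j\theta_j(v^{j,+}-v^{j,-})$ vanishes on $V_1\cap V_2$;
2. $\eta=\sum_j\theta_j\eta^j$ is annihilated by the functionals on which the lifts of the variables in $V_1\cap V_2$ depend.

These are at most $3K$ homogeneous equations. Let $\theta$ be a vertex of the polytope. At least $3K$ of its coordinates equal $\pm1$.

Define the two mixtures

$$v^\pm=\frac1{6K}\sum_j\Big(\frac{1\pm\theta_j}2\,v^{j,+}+\frac{1\mp\theta_j}2\,v^{j,-}\Big).$$

By condition 1, they agree on $V_1\cap V_2$. Let $\hat v$ equal $v^+$ on $V_1$ and $v^-$ on $V_2$, and let $\check v$ be the opposite combination. The linear function $o(v)=\ell(v)-2\bar y'x$ satisfies

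$$o(\hat v)+o(\check v)=o(v^+)+o(v^-)\le2F^*.$$

Replacing $\theta$ by $-\theta$ if necessary, assume that $o(\hat v)\le F^*$.

Now set $y=\bar y+\eta$ and replace every lift by the corresponding lift for $y$. These lifts exist because $x^r\le Y=\|y\|_\infty$. The replacement changes neither $x$ nor the variables of $\ell$. By condition 2, it does not change the variables of $V_1\cap V_2$ either.

The points $v^\pm$ are then feasible for $y$ by convexity. Each constraint sees only one of them in $\hat v$, so $\hat v$ is feasible too. We still have $o(\hat v)\le F^*$.

Each $x^r$ is even, and $\sum_{i\ge1}\eta_ix_i^r=\sum_{k\le r}d_kg_k$. For $k\in[2m,4m]$ we have $d_k=\kappa_k^{-1/2}\ge E^{-5}/\sqrt\lambda$. Therefore, by (7),

$$\eta'\hat x=\sum_{k\in D}\eta_k(x_k^+-x_k^-)=\frac1{6K}\sum_j\theta_j^2\sum_kd_kg_k^j\ \ge\ \frac{\beta q^2}{2E^5\sqrt\lambda}.$$

It follows that

$$\zeta(y)\le\|y\|_2^2+o(\hat v)-2\eta'\hat x\le\|y\|_2^2+F^*-E^{-14}q^2/\sqrt\lambda.$$

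Proposition 1 applies with $\tau=\beta q$. Together with (3), it gives

$$\zeta^*(y)-\zeta(y)\ge(E^{-14}-8E^{-18})\frac{q^2}{\sqrt\lambda}\ge E^{-14}\frac{q^2}m.$$

Finally, $\|y\|_2^2\le4E^2(2m+1)+4m\le9mE^2$, while $q/m=1/(144K)$ and $9\cdot144^2\le E^3$. ∎

*Proof of Theorem 1.* Take $K=w+1$. We have $m\le144K+5/\omega$ and $1/\omega\le1+2\sqrt\lambda$. For $C$ large enough, we may thus number the path so that it contains $[-7m,7m]$.

Let $I$ be the set of the $m$ even integers in $(2m,4m]$. Apply the separator fact to $W=\{x_{-i}:i\in I\}$. One of the two sets, say $V_1$, contains at least half of $\{x_j:j\in I\}$, and $V_2$ contains at least a third of $W$. So at least $m^2/6$ pairs $(i,j)\in I^2$ have $x_{-i}\in V_2$ and $x_j\in V_1$.

The midpoint $(j-i)/2$ of such a pair is an integer in $(-m,m)$. Hence at least $m/12$ pairs have the same midpoint. Their radii $(i+j)/2$ are distinct integers in $(2m,4m]$. Move the origin to this midpoint and apply Proposition 2. Inequality (2) follows from (3) and $\omega\le1/\sqrt\lambda$. ∎

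**Corollary 1.** *Cut a path at a vertex with at least $C(w+\sqrt\lambda)$ vertices on either side. Duplicate its variables $(z_0,x_0)$ and dualize the equations $\chi(z_0,x_0)=\chi(\tilde z_0,\tilde x_0)$, where $\chi$ is any map into $\mathbb R^w$ that does not depend on $y$. Even if both subproblems are solved exactly, the optimal Lagrangian bound satisfies (2) for some nonzero $y\ge0$.*

*Proof.* For each side, take one constraint: the convex hull of the possible values of its $x$ variables, of $\chi$, and of its share of $x'Qx+\mu\sum_i z_i$. This formulation is oblivious, and its two constraints share only the $w$ coordinates of $\chi$. By weak duality, its bound is at least the Lagrangian bound. Apply Proposition 2 with $K=w$. ∎

The decomposition in [1, Section 4.3] corresponds to $\chi(z_0,x_0)=x_0$. Adding borders or relaxing the subproblems can only lower the bound.

## 4. Conic quadratic formulations with optimal gap

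In this section the graph is arbitrary. We replace each value of a variable by a probability distribution that is described by few parameters. If the replacement barely stretches distances, adjacent edges need to share only those parameters.

### 4.1. A short curve of low dimension

**Proposition 3.** *For every integer $N\ge2$ there are probability measures $\nu_p$, $p\in[0,1]$, supported on $[0,1]$, with the following properties.*

- *(a) $\nu_0=\delta_0$ and $\nu_1=\delta_1$.*
- *(b) $W_2(\nu_p,\nu_{p'})\le L|p-p'|$ for all $p,p'$, where $1\le L\le1+O(N^{-2})$.*
- *(c) All $\nu_p$ lie in an affine space of dimension at most $4N$.*
- *(d) There is a partition of $[0,1]$ into $N^3+2$ intervals such that $\nu_p$ is affine in $p^2$ on the first, in $(1-p)^2$ on the last, and in $p$ on each of the others.*

*Proof.* Let $r=1-1/N$. Let $J$ be the probability density on the circle $[-\pi,\pi]$ proportional to

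$$\Big|\sum_{k=0}^{N-1}r^ke^{\mathrm ik\alpha}\Big|^8=\frac{|1-r^Ne^{\mathrm iN\alpha}|^8}{|1-re^{\mathrm i\alpha}|^8}.$$

It is an even trigonometric polynomial of degree $4N-4$. Since $r^N\le1/2$ and $|1-re^{\mathrm i\alpha}|^2=N^{-2}+4r\sin^2(\alpha/2)$,

$$J(\alpha)\asymp N(1+N|\alpha|)^{-8},\qquad |(\log J)'|\le16N. \tag{8}$$

Let $\xi$ have density $J$. By (8),

$$\sigma:=(\mathbb E\sin^6\xi)^{1/6}=O(1/N),\qquad \bar J(\alpha):=\Pr(|\xi|>\alpha)=O\big((1+N\alpha)^{-7}\big).$$

Define $\Phi(\alpha)=(2-3\cos\alpha+\cos^3\alpha)/4\in[0,1]$. Then $\Phi(0)=0$, $\Phi(\pi+\alpha)=1-\Phi(\alpha)$ and $\Phi'(\alpha)=\frac34\sin^3\alpha$.

Let $\rho_\theta$ be the law of $\Phi(\theta+\xi)$. As a function of $\theta$, it is an even trigonometric polynomial of degree at most $4N-4$ whose coefficients are signed measures. With $h=\pi/N^3$, our curve is the polygon through

$$\delta_0,\ \rho_0,\ \rho_h,\ \rho_{2h},\ \dots,\ \rho_\pi,\ \delta_1.$$

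This gives (a) and (c). To bound the speed of a segment, we realize it as the law of $\Phi(\Theta_t)$, $t\in[0,1]$, for an absolutely continuous process $\Theta_t$. By Minkowski's inequality, a uniform bound on the $L^2$ norm of $\frac d{dt}\Phi(\Theta_t)$ is a Lipschitz constant for $W_2$.

*Middle segments.* Let $s(\theta)^2=\mathbb E\,\Phi'(\theta+\xi)^2$, and put $a=\sin\theta$ for $\theta\in[0,\pi]$. Odd powers of $\sin\xi$ contribute nothing by symmetry, so

$$\mathbb E\sin^6(\theta+\xi)\le a^6+15a^4\sigma^2+15a^2\sigma^4+\sigma^6\le(a^3+8a\sigma^2+\sigma^3)^2.$$

Hence

$$\int_0^\pi s(\theta)\,d\theta\le1+O(N^{-2}). \tag{9}$$

For the segment from $\rho_{kh}$ to $\rho_{kh+h}$, define

$$f_t(\alpha)=(1-t)J(\alpha-kh)+tJ(\alpha-kh-h),\qquad G(\alpha)=\int_{kh}^{kh+h}J(\alpha-\theta)\,d\theta.$$

Then $\partial_tf_t+G'=0$. The flow of the smooth vector field $G/f_t$ on the circle thus takes $\Theta_0\sim f_0$ to $\Theta_t\sim f_t$. By (8), for every $\theta\in[kh,kh+h]$,

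$$\mathbb E\Big(\frac d{dt}\Phi(\Theta_t)\Big)^2=\int\frac{(\Phi')^2G^2}{f_t}\le e^{48Nh}h^2s(\theta)^2.$$

So $e^{24Nh}\int_{kh}^{kh+h}s(\theta)\,d\theta$ is a Lipschitz constant for this segment. Since $Nh=\pi/N^2$, inequality (9) shows that these constants sum to at most $1+O(N^{-2})$.

*End segments.* Let $U$ be uniform on $(0,1)$, and let $\Theta_t=\bar J^{-1}(\min\{1,U/t^2\})$. Then $\Phi(\Theta_t)$ has law $(1-t^2)\delta_0+t^2\rho_0$. On $(0,\pi)$, the variable $\Theta_t$ has density $2t^2J$ and velocity $\bar J/(tJ)$. Therefore

$$\mathbb E\Big(\frac d{dt}\Phi(\Theta_t)\Big)^2=2\int_0^\pi\frac{(\Phi')^2\bar J^2}{J}=O\Big(\int_0^\pi\frac{\alpha^6\,d\alpha}{N(1+N\alpha)^6}\Big)=O(N^{-7}).$$

The last segment is the mirror image of this one.

Let $L$ be the sum of the Lipschitz constants of all segments. Give each segment an interval of $p$ whose length is proportional to its constant, and let $t$ be affine in $p$ there. This yields (b) and (d). ∎

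Let $\varphi(p)\in\mathbb R^{4N}$ be affine coordinates of $\nu_p$, and write $\nu[M]$ for the measure with coordinates $M$. Every random $P\in[0,1]$ satisfies

$$\mathbb E\,\nu_P=\nu[\mathbb E\varphi(P)]. \tag{10}$$

### 4.2. The relaxation and its gap

The case $y=0$ is trivial, so assume $y\ne0$. Then $u=Q^{-1}y$ is positive. It is the optimal estimator without the sparsity penalty, with value $\zeta_0=\|y\|_2^2-y'u\ge0$.

As in [1], introduce variables $\Gamma_{ii}$ for the vertices and $\Gamma_{ij}=\Gamma_{ji}$ for the edges. Define the affine expressions

$$s_i=1-\frac{2x_i}{u_i}+\frac{\Gamma_{ii}}{u_i^2},\qquad s_{ij}=\frac{\Gamma_{ii}}{u_i^2}-\frac{2\Gamma_{ij}}{u_iu_j}+\frac{\Gamma_{jj}}{u_j^2}.$$

From $Qu=y$ we get another ground-state identity:

$$\|y\|_2^2-2y'x+\langle Q,\Gamma\rangle=\zeta_0+\sum_iy_iu_is_i+\lambda\sum_{\{i,j\}\in A}u_iu_js_{ij}. \tag{11}$$

Define the sets

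$$
\begin{aligned}
\mathcal H_1&=\operatorname{conv}\{(z,\varphi(p),s):\ z\in\{0,1\},\ 0\le p\le z,\ s\ge(1-p)^2\},\\
\mathcal H_2&=\operatorname{conv}\{(\varphi(p),\varphi(p'),s):\ p,p'\in[0,1],\ s\ge(p-p')^2\}.
\end{aligned}
$$

With additional variables $M_i\in\mathbb R^{4N}$, the relaxation is

$$
\begin{aligned}
\min\ \ &\|y\|_2^2-2y'x+\langle Q,\Gamma\rangle+\mu\sum_iz_i\\
\text{s.t.}\ \ &(z_i,M_i,s_i)\in\mathcal H_1&& \text{for all } i,\\
&(M_i,M_j,s_{ij})\in\mathcal H_2&& \text{for all } \{i,j\}\in A.
\end{aligned}\tag{12}
$$

It is valid: take $\Gamma_{ij}=x_ix_j$ and $M_i=\varphi(\min\{1,x_i/u_i\})$. Since $u_i$ is linear in $y$, it is semi-oblivious.

**Theorem 2.** *For every connected graph and all $\lambda,\mu,y$, the value $\zeta$ of (12) satisfies*

$$\zeta^*-\zeta_0\le L^2(\zeta-\zeta_0).$$

*In particular, the gap is at most $1-L^{-2}=O(N^{-2})$.*

*Proof.* Fix a feasible point. The constraint at vertex $i$ provides a random $P$ with $\mathbb E\varphi(P)=M_i$, $\Pr(P=0)\ge1-z_i$ and $\mathbb E(1-P)^2\le s_i$. By (10) and Proposition 3, $\nu[M_i]$ is a probability measure with mass at least $1-z_i$ at zero, and

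$$W_2(\nu[M_i],\delta_1)^2\le\mathbb E\,W_2(\nu_P,\nu_1)^2\le L^2s_i.$$

In the same way, the constraint at an edge and the convexity of $W_2^2$ give

$$W_2(\nu[M_i],\nu[M_j])^2\le L^2s_{ij}.$$

Draw one uniform variable $U$ on $(0,1)$. Let $P_i$ be the $U$-quantile of $\nu[M_i]$, let $X_i=u_iP_i$, and let $Z_i$ indicate the event $U>1-z_i$. Then $(Z,X)\in\mathcal X$ and $\mathbb EZ=z$. The quantile coupling is optimal for all edges simultaneously, so

$$\mathbb E(1-P_i)^2\le L^2s_i,\qquad \mathbb E(P_i-P_j)^2\le L^2s_{ij}.$$

Now apply (11) to $(X,XX')$ and to the feasible point. The expected objective of $(Z,X)$, less $\zeta_0$, is at most $L^2$ times the objective of the feasible point, less $\zeta_0$. ∎

**Remark 1.** The rounding preserves $z$ in expectation. Suppose that convex constraints on $z$ are added, such as the relaxed cardinality and spike constraints of [1]. Then (12) is within a factor $L^2$ of the bound obtained by combining the same constraints with the exact convex hull of the mixed-integer epigraph of $x'Qx$.

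### 4.3. Conic quadratic representation

**Proposition 4.** *Problem (12) has a semi-oblivious conic quadratic formulation with $O(N^6)$ cones of bounded dimension and $O(N^7)$ variables per edge. On a path, its width is $O(N)$.*

*Proof.* Parametrize each interval of Proposition 3(d) by $a\in[0,1]$ so that $\varphi$ is affine in $a$. Then $p=\alpha\sqrt a$ on the first interval and $p=1-\alpha\sqrt a$ on the last, where $\alpha$ is their length. On the other intervals, $p$ is affine in $a$.

Consider the part of the set generating $\mathcal H_2$ that belongs to one pair of intervals, with parameters $a$ and $a'$. There are three cases.

- The intervals differ, say with $p\le p'$. Then $p$ is concave in $a$ and $p'$ is convex in $a'$. So $(p'-p)^2$ is the square of a nonnegative, conic quadratic representable convex function.
- Both are the same middle interval. Then $(p-p')^2$ is a convex quadratic.
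- Both are the same end interval. Then $(p-p')^2=\alpha^2(a+a'-2\sqrt{aa'})$.

Each part is therefore representable with $O(1)$ cones. The same holds for the parts of $\mathcal H_1$: the function $(1-p)^2$ is affine in $a$ on the last interval, and is the square of a nonnegative representable function on the others.

The parts of each hull have a common recession cone, namely the direction of $s$. The standard disjunctive formulation [4, 6] thus represents their convex hull as a sum of homogenized copies, with weights summing to one.

There are $O(N^6)$ copies. Add them one at a time, using a new vector of $O(N)$ running sums after each addition. This gives a chain of width $O(N)$ for each vertex and each edge, attached to the $O(N)$ variables of that vertex or edge. On a path, the total width is $O(N)$. The lifts of the new variables of edge $\{i,j\}$ depend on $y$ only through $u_i$ and $u_j$, and those of vertex $i$ only through $u_i$. ∎

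### 4.4. Removing the dependence on the data

**Theorem 3.** *For every graph and $N\ge2$, there is an oblivious convex formulation with one constraint per vertex and per edge, $O(N)$ variables per vertex, one variable per edge, and gap $O(N^{-2}\log N)$. On a path, its width is $O(N)$.*

*Proof.* Let $\epsilon=N^{-2}$, $\bar\tau=\ln(1+1/\epsilon)$ and $\Pi=2\sqrt{\mu\bar\tau}$. For $a\ge0$, let $p(a)$ be the fractional part of $a/\Pi$, and put $\chi(a)=(p(a),\varphi(p(a)))$. We minimize

$$\|y\|_2^2-2y'x+\sum_i\Gamma_{ii}+\lambda\sum_{\{i,j\}\in A} t_{ij}+\mu\sum_iz_i$$

subject to

$$
\begin{aligned}
(z_i,x_i,\Gamma_{ii},M_i)&\in\operatorname{conv}\{(z,a,a^2,\chi(a)):\ z\in\{0,1\},\ a\ge0,\ a(1-z)=0\},\\
(x_i,x_j,t_{ij},M_i,M_j)&\in\operatorname{conv}\{(a,b,(a-b)^2,\chi(a),\chi(b)):\ a,b\ge0\}.
\end{aligned}
$$

Only the gap requires proof. A feasible point provides random pairs $(Z_i,a_i)$ at the vertices and $(a_{ij},a_{ji})$ at the edges, with $\mathbb Ea_{ij}=\mathbb Ea_i$ and $\mathbb E\chi(a_{ij})=\mathbb E\chi(a_i)$.

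*Step 1: randomization.* Replace a value $a$ by $\tilde a=a+\Pi(\Psi-p)$, where $p=p(a)$ and $\Psi\sim\nu_p$. By Proposition 3(a) and (b), the law of $\tilde a$ is $L$-Lipschitz in $a$ for $W_2$, and $a=0$ gives $\tilde a=0$.

We also have $\mathbb E\Psi^2\le L^2p^2$ and $\mathbb E(1-\Psi)^2\le L^2(1-p)^2$. These imply $|\mathbb E\Psi-p|\le L-1$ and

$$\mathbb E(\Psi-p)^2=(1-p)\mathbb E\Psi^2+p\,\mathbb E(1-\Psi)^2-p(1-p)\le L^2-1.$$

Consequently,

$$\mathbb E(y_i-\tilde a)^2\le L^2(y_i-a)^2+2(L^2-1)\Pi^2\,\mathbb 1_{a\ne0}.$$

Randomize all the variables, coupling the two values on each edge optimally. Since $\Pi^2=O(\mu\log N)$, the quantity

$$B=\sum_i\mathbb E(y_i-\tilde a_i)^2+\lambda\sum_{\{i,j\}\in A}\mathbb E(\tilde a_{ij}-\tilde a_{ji})^2+\mu\sum_iz_i$$

is at most $1+O(N^{-2}\log N)$ times the objective of the feasible point.

By (10), $\tilde a_{ij}$ and $\tilde a_i$ have the same mean and the same law modulo $\Pi$. Put $e_i=u_i-\tilde a_i$ and $e_{ij}=u_i-\tilde a_{ij}$. Since the means agree and $Qu=y$, the linear terms in $e$ cancel, and

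$$B=\zeta_0+\sum_i\mathbb E(e_i^2+\mu Z_i)+\lambda\sum_{\{i,j\}\in A}\mathbb E(e_{ij}-e_{ji})^2.$$

*Step 2: folding.* Independently draw $\tau$ with density $\epsilon\exp(\tau)$ on $[0,\bar\tau]$. Let $T=\sqrt{\mu\tau}\le\Pi/2$ and

$$h_T(a)=\min\{T,\operatorname{dist}(a,\Pi\mathbb Z)\}.$$

This function is 1-Lipschitz, has period $\Pi$ and vanishes at zero. Given $T$, the variables $h_T(e_{ij})$ and $h_T(e_i)$ have the same law. Let $V_i$ have this law, with all $V_i$ coupled through quantiles. Then $\mathbb E(V_i-V_j)^2\le\mathbb E(e_{ij}-e_{ji})^2$.

Taking positive parts does not increase the objective of (1), because $y\ge0$. So the estimator $X=(u-V)_+$ has objective at most

$$\zeta_0+\sum_i\big(V_i^2+\mu\mathbb 1_{V_i\ne u_i}\big)+\lambda\sum_{\{i,j\}\in A}(V_i-V_j)^2.$$

The expectation of the term for vertex $i$ can be computed with $h_T(e_i)$ in place of $V_i$. If $Z_i=1$, this term is at most $e_i^2+\mu$. If $Z_i=0$, then $e_i=u_i$; the term equals $u_i^2$ when $T\ge u_i$, and is at most $T^2+\mu$ otherwise. With $s=\min\{u_i^2/\mu,\bar\tau\}$, its expected excess over $e_i^2$ in this case is at most

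$$\mu\int_0^s(\tau+1-s)\,\epsilon\exp(\tau)\,d\tau=\mu\epsilon s\le\epsilon e_i^2.$$

Thus $\zeta^*\le(1+\epsilon)B$. ∎

We can now combine these constructions with Theorem 1 at $\lambda=w^2$.

**Corollary 2.** *For time series, let*

$$\operatorname{gap}(w)=\sup_{n,\lambda,\mu}\ \inf_{\text{width}\le w}\ \sup_{y\ge0,\ y\ne0}\ \frac{\zeta^*(y)-\zeta(y)}{\zeta^*(y)}.$$

*If the infimum is over semi-oblivious formulations, then $\operatorname{gap}(w)=\Theta(w^{-2})$ as $w\to\infty$, and conic quadratic formulations attain this order. If it is over oblivious formulations, then $\operatorname{gap}(w)$ lies between $\Omega(w^{-2})$ and $O(w^{-2}\log w)$.*

## 5. Conclusions

Edge-by-edge convexification, as in [1], can be refined to any relative accuracy $\varepsilon$, on every graph, by sharing $O(\varepsilon^{-1/2})$ variables per vertex. Already for time series, no decomposable convex formulation in our model does better in order, whatever its size.

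The results are asymptotic. The constants are not optimized and are far from practical values, so they neither explain nor contradict the gaps observed in [1]. Two questions remain open: whether the logarithm in Theorem 3 can be removed, and what the exact rate is when $w$ is much larger than $\sqrt\lambda$.
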